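# Accuracy and stability in sparse logistic regression: limits of the seamless $L_0$ approach

Claude

*Autonomous unpublished manuscript*

## Abstract

The seamless $L_0$ (SELO) penalty is meant to keep the accuracy of $L_0$ penalized likelihood while reducing its instability. We show that in logistic regression no estimator of the coefficients can do this on all designs, however many variables it selects. With $n$ observations, $p\le n$ fixed predictors and $k$ nonzero coefficients, suitably tuned global SELO minimization estimates the success probabilities with total squared error $O(k\log n)$ on every design. For $k\ge2$ and $n$ at least a large power of $k$, we construct designs on which every estimator this accurate is maximally unstable: under some sparse model, redrawing one response changes the fitted probabilities by order $k\log n$ in expected squared norm. When $n$ is a large fixed power of $k$, there are also designs on which total sensitivity $O(k\log n)$, summed over the responses, forces error at least $k^{2-\epsilon}$. A mixture of sparse logistic models has error and total sensitivity $O(k\log n)$ on every design, so the loss comes from reporting a single logistic model. Finally, we give a design with $k=1$ on which maximum likelihood with any fixed convex penalty has error of order $n$. The designs are worst-case constructions with very large entries.

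**Key words:** Algorithmic stability; Best subset selection; Convex penalties; Logistic regression; Lower bounds; Model averaging; SELO penalty.

## 1 Introduction

Logistic regression is the standard model for relating a binary outcome, such as disease status, to many predictors. When few of the predictors matter, the $L_0$ penalty charges directly for each variable used. Its optimization problem is nonconvex, and its fit can react sharply to a small change in the data (Breiman 1996).

Continuous penalties such as the LASSO (Tibshirani 1996), SCAD (Fan and Li 2001) and MCP (Zhang 2010) address these difficulties. Dicker et al. (2013) introduced the SELO penalty for linear models, and Li et al. (2012) extended it to generalized linear models (GLMs). Li et al. proved an oracle property when $p^5/n\to0$ and the information matrix is well conditioned. They also argued, without a theorem, that continuity of the penalty makes the procedure more stable than $L_0$ selection. We ask whether their goal is attainable in general: can any estimator of a logistic model be stable and as accurate as $L_0$ selection, on every design?

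Algorithmic stability was formalized by Bousquet and Elisseeff (2002). Xu et al. (2012) showed that algorithms which discard redundant features are not uniformly stable, but their result does not restrict dense estimators. Chakraborty et al. (2026) studied the cost of stability in problems that include sparse mean estimation. Sun and Melikechi (2026) bounded the reproducibility of selected sets across independent data sets. On the positive side, bagging stabilizes bounded predictions (Soloff et al. 2024), and $Q$-aggregation averages models with optimal accuracy (Rigollet 2012; Dai et al. 2012).

An average of linear fits is a linear fit, whereas an average of logistic fits need not be logistic. Hazan et al. (2014) and Foster et al. (2018) showed that leaving the logistic model can improve the excess log loss when the model is not assumed to hold. In our setting the model holds and a logistic fit attains the optimal rate. The separation appears once stability is required.

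In this paper, we prove lower bounds that apply to every estimator of the coefficients, whether sparse or dense, deterministic or randomized. For $n$ at least a large power of the sparsity $k$, we construct designs on which rate-optimal accuracy forces the largest possible order of instability. When $n$ is a large fixed power of $k$, we construct designs on which matching the stability of model averaging raises the error from order $k\log n$ to at least $k^{2-\epsilon}$.

We also give a design on which likelihood with any fixed convex penalty is inconsistent, while SELO has total error $O(\log n)$. The closest result we know is that of Zhang et al. (2017). They obtained total error of order at least $\sqrt n$ for some local minimum of least squares with a coordinate-separable penalty. Our bound has order $n$ and allows nonseparable, design-dependent convex penalties.

Section 2 describes the estimators and the designs. Section 3 states the results, and Section 4 discusses their scope. All proofs appear in the Appendix.

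## 2 Methods

### 2.1 Logistic regression with the SELO penalty

Let $X$ be a fixed $n\times p$ matrix with $n\ge2$. Put $\sigma(t)=e^t/(1+e^t)$ and $\pi(\beta)=\sigma(X\beta)$, applied coordinatewise. The responses $Y_i$ are independent Bernoulli variables with means $\pi_i(\beta^*)$. There is no separate intercept. With $\ell_n$ the log-likelihood, the SELO criterion is

$$-\ell_n(\beta)+\frac{\lambda}{\log 2}\sum_{j=1}^p\log\Big(\frac{|\beta_j|}{|\beta_j|+\tau}+1\Big). \tag{1}$$

For $\tau=0$ the penalty is read as $\lambda\|\beta\|_0$. Under separation the infimum may not be attained, so a *SELO estimator* will mean any $\hat\beta$ whose criterion is within 1 of the infimum.

### 2.2 Averaging on the probability scale

Define the *pattern* of $\beta$ to be the vector with entries
$$z_i=\#\{1\le j\le n-1:\pi_i(\beta)\ge j/n\}.$$
For each $S\subseteq\{1,\dots,p\}$ and each pattern attained by vectors supported in $S$, fix one such vector. Index these choices by $\alpha$, and write $S_\alpha$ for the set and $\theta_\alpha$ for the vector of probabilities.

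For probability weights $\nu$, let $\theta_\nu=\sum_\alpha\nu_\alpha\theta_\alpha$. The *mixture estimator* is $\theta_{\hat\nu}$, where $\hat\nu$ minimizes

$$\|Y-\theta_\nu\|^2+\frac12\sum_\alpha\nu_\alpha\|\theta_\alpha-\theta_\nu\|^2+\lambda\sum_\alpha\nu_\alpha|S_\alpha|. \tag{2}$$

This is the $Q$-aggregation criterion of Rigollet (2012) and Dai et al. (2012). We use it as a benchmark.

### 2.3 Construction of the designs

For an integer $s\ge2$, let $\mathcal G=\{0,1/s,\dots,1\}$. An *encoding* with parameters $(k,d,s,\kappa,m)$, where $0<\kappa\le k$, is a pair of matrices $L$ and $B$ with $N$ columns each. The matrix $L$ has $d$ rows, and the following conditions hold.

(A) For each $a\in\mathcal G^d$ there is $w(a)\in\{0,1\}^N$ with $\|w(a)\|_0\le k$, $Lw(a)=a$ and $Bw(a)=0$.

(B) For each set $T$ of at most $m$ columns, $\dim L(\mathcal K_T)\le|T|/\kappa$, where
$$\mathcal K_T=\{w:Bw=0,\ \operatorname{supp}w\subseteq T\}.$$

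Thus $k$ columns suffice for any one signal, but each linearly independent signal costs $\kappa$ columns. After deleting dependent rows, $B$ has at most $N$ rows.

Given an encoding, put $u=\lfloor(\log_2n)/20\rfloor$ and replace each column by $4^u$ identical copies, so that $p=4^uN$. We keep the names $L$ and $B$. Condition (B) survives, as one sees by adding the coefficients of the copies. For a large number $M$, the design $X$ has the following rows.

1. *Signal rows:* each row of $L$, repeated $s$ times.
2. *Carrier rows:* for each column $j$, the row $Me_j^T$, repeated $u$ times.
3. *Constraint rows:* each row of $MB$, repeated $\lceil\sqrt n\rceil$ times.
4. Zero rows, bringing the total to $n$.

The carrier rows resemble a rare variant with a very large effect. Any appreciable coefficient pushes $u$ fitted probabilities toward 0 or 1, so an accurate fit has few appreciable coefficients. These rows nevertheless reveal almost nothing about the signal, because many copies of every column have only affected carriers by chance.

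## 3 Theoretical Properties

### 3.1 Problem setup and notation

An estimator $\hat\pi(Y)$ may depend on $X$, on $k$ and on an independent random seed. We call it a *logistic fit* if $\hat\pi=\pi(\hat\beta)$ for some $\hat\beta\in\mathbb R^p$. No sparsity is required of $\hat\beta$.

Let $Y^{(i)}$ be $Y$ with $Y_i$ replaced by an independent copy $Y_i'$. Keeping the seed fixed, put $\Delta_i=\|\hat\pi(Y)-\hat\pi(Y^{(i)})\|^2$. With suprema over $\|\beta^*\|_0\le k$, define

$$R_k=\sup E\|\hat\pi-\pi(\beta^*)\|^2,\qquad V_k^{\max}=\sup\max_iE\Delta_i,\qquad V_k^{\rm sum}=\sup\sum_{i=1}^nE\Delta_i .$$

The quantity $E\Delta_i$ is twice an expected conditional variance. Hence $E\Delta_i\le2E\|\hat\pi-\tilde\pi\|^2$ for every $\tilde\pi$ that does not use $Y_i$. Our lower bounds therefore apply also to deleting a response. Taking $\tilde\pi=\pi(\beta^*)$ gives

$$V_k^{\max}\le2R_k. \tag{3}$$

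Unless stated otherwise, $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 3.2 Guarantees on every design

**Proposition 1** *Let $X$ be arbitrary, $k\ge1$ and $\lambda=12\log(np)$.*

(i) [Accuracy of SELO] *If $\tau\ge0$ and $\tau\sum_{i,j}|X_{ij}|\le1$, every SELO estimator has $R_k\le Ck\log(np)$.*

(ii) [Accuracy and stability of the mixture] *The mixture estimator has $R_k\le Ck\log(np)$, $V_k^{\max}\le2$ and $V_k^{\rm sum}\le Ck\log(np)$.*

These benchmarks follow from established methods. Part (i) uses the likelihood argument of Barron and Cover (1991). Abramovich and Grinshtein (2016) give related bounds for GLMs whose variances are bounded away from zero. Part (ii) uses the usual analysis of $Q$-aggregation.

The proof of (ii) applies unchanged to binary responses with the identity link. In that model the mixture has the form $X\hat\beta$, so a single fitted model can be accurate and stable on every design.

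### 3.3 The conflict between accuracy and stability

Our main result is that this fails for the logistic link.

**Theorem 1**

(i) [Optimal accuracy forces maximal instability] *For each $A\ge1$ there are $c_A,C_A>0$ with the following property. If $k\ge2$ and $n\ge k^{C_A}$, there is an $n\times p$ design with $p\le n$ on which every logistic fit with $R_k\le Ak\log n$ satisfies*
$$V_k^{\max}\ge c_A\,k\log n .$$

(ii) [Stability forces a polynomial loss of accuracy] *For each $\epsilon\in(0,1)$ there is $C_\epsilon$ with the following property. If $k\ge C_\epsilon$, $n\ge k^{C_\epsilon}$ and $k\log n\le\rho\le k^2$, there is an $n\times p$ design with $p\le n$ on which every logistic fit with $R_k\le\rho$ satisfies*
$$V_k^{\rm sum}\ge\frac{k^{3-\epsilon}}{\rho}\qquad\text{and}\qquad V_k^{\max}\ge\frac{k^{3-\epsilon}}{\rho^2}.$$

Part (i) has the exact order, by (3). For a large enough absolute constant $A$, it covers the $L_0$ and SELO estimators of Proposition 1. On this design, no choice of penalty, local minimum or tuning rule can keep that accuracy and improve on the stability of $L_0$ selection by more than a constant factor.

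To interpret part (ii), take $\epsilon<1/4$, $n=\lceil k^{C_\epsilon}\rceil$ and $k\to\infty$. On the design for $\rho=k^{2-2\epsilon}$, a logistic fit with $V_k^{\rm sum}=O(k\log n)$ must have $R_k>k^{2-2\epsilon}$. On the design for $\rho=k^{3/2-\epsilon}$, a logistic fit with bounded $V_k^{\max}$ must have $R_k>k^{3/2-\epsilon}$. The mixture meets both stability requirements with risk $O(k\log k)$.

### 3.4 Convex penalties

Convex penalized logistic regression need not be stable in the sense above, so it requires a separate argument.

**Theorem 2** *Let $J\ge1$, $p\ge CJ$ and $n=2p$. There is an $n\times p$ design, with entries bounded by $p^2$, that has the following property. Let $g_1,\dots,g_J$ be any proper convex functions on $\mathbb R^p$, which may depend on $X$. Let $\hat\beta$ minimize $-\ell_n(\beta)+g_{\hat h}(\beta)$, where $\hat h$ is chosen from the data by any rule. Then*
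$$R_1\ge cn/J .$$

The theorem covers BIC and cross-validation over a fixed grid of $J$ tuning values. For fixed $J$, the mean squared error per observation stays bounded away from zero although only one coefficient is nonzero. By Proposition 1, SELO has mean squared error $O(n^{-1}\log n)$ on the same design.

## 4 Discussions

In logistic regression, a penalty close to $L_0$ gives accuracy on every design, and no fixed convex penalty does so. However, no logistic fit retains this accuracy with a lower order of worst-case instability than $L_0$ selection. To be accurate and stable on all designs, a procedure must leave the logistic model, for example by averaging probabilities as Breiman (1996) advocated for predictors.

The lower bounds concern specially constructed fixed designs. They use probabilities extremely close to 1, and we give no useful bound on the number $M$ in Theorem 1. They do not contradict the simulations of Li et al. (2012), and they leave open how much smoothing helps on well-conditioned designs.

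We do not know whether the exponents in Theorem 1(ii) are optimal when $\rho$ is much larger than $k$. We also do not know whether stable logistic fits can attain risk polynomial in $k\log(np)$ on every design. Proposition 1 makes no claim about efficient computation.

## References

Abramovich, F. and Grinshtein, V. (2016). Model selection and minimax estimation in generalized linear models. *IEEE Transactions on Information Theory*, 62:3721–3730.

Arora, S., Babai, L., Stern, J., and Sweedyk, Z. (1997). The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences*, 54:317–331.

Barron, A. and Cover, T. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37:1034–1054.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research*, 2:499–526.

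Breiman, L. (1996). Heuristics of instability and stabilization in model selection. *The Annals of Statistics*, 24:2350–2383.

Chakraborty, A., Luo, Y., and Barber, R. F. (2026). Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701.

Clarkson, K., Wang, R., and Woodruff, D. (2019). Dimensionality reduction for Tukey regression. *International Conference on Machine Learning*.

Dai, D., Rigollet, P., and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *The Annals of Statistics*, 40:1878–1905.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Dicker, L., Huang, B., and Lin, X. (2013). Variable selection and estimation with the seamless-$L_0$ penalty. *Statistica Sinica*, 23:929–962.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96:1348–1360.

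Foster, D. J., Kale, S., Luo, H., Mohri, M., and Sridharan, K. (2018). Logistic regression: the importance of being improper. *Conference on Learning Theory*.

Foster, D. P., Karloff, H., and Thaler, J. (2015). Variable selection is hard. *Conference on Learning Theory*.

Gabizon, A. and Raz, R. (2008). Deterministic extractors for affine sources over large fields. *Combinatorica*, 28:415–440.

Hazan, E., Koren, T., and Levy, K. (2014). Logistic regression: tight bounds for stochastic and online optimization. *Conference on Learning Theory*.

Lecué, G. and Mendelson, S. (2017). Sparse recovery under weak moment assumptions. *Journal of the European Mathematical Society*, 19:881–904.

Li, Z., Wang, S., and Lin, X. (2012). Variable selection and estimation in generalized linear models with the seamless $L_0$ penalty. *Canadian Journal of Statistics*, 40:745–769.

Musco, C., Musco, C., Woodruff, D., and Yasuda, T. (2022). Active linear regression for $\ell_p$ norms and beyond. *Symposium on Foundations of Computer Science*.

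Rigollet, P. (2012). Kullback–Leibler aggregation and misspecified generalized linear models. *The Annals of Statistics*, 40:639–665.

Sipser, M. and Spielman, D. (1996). Expander codes. *IEEE Transactions on Information Theory*, 42:1710–1722.

Soloff, J., Barber, R. F., and Willett, R. (2024). Bagging provides assumption-free stability. *Journal of Machine Learning Research*, 25.

Sun, Q. and Melikechi, O. (2026). Reproducibility in feature selection: fundamental limits and how bagging helps. arXiv:2612.31638.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society, Series B*, 58:267–288.

Xu, H., Caramanis, C., and Mannor, S. (2012). Sparse algorithms are not stable: a no-free-lunch theorem. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 34:187–193.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *The Annals of Statistics*, 38:894–942.

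Zhang, Y., Wainwright, M., and Jordan, M. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics*, 11:752–799.

## Appendix

We write $[j]=\{1,\dots,j\}$. We will use the numerical bounds

$$\{\sigma(1)-\tfrac12\}^2>\tfrac1{20},\qquad\{\sigma(2)-\sigma(1)\}^2>\tfrac1{50}. \tag{A.1}$$

Since $\sigma'\ge1/25$ on $[-3,3]$, we also have

$$\min(1,|t-a|)\le25\,|\sigma(t)-\sigma(a)|\qquad(|a|\le2,\ t\in\mathbb R). \tag{A.2}$$

### A.1. Proof of Proposition 1

For a given $S$, a pattern is determined by membership in $n(n-1)$ half-spaces of $\mathbb R^{|S|}$. There are therefore at most $\sum_{j\le|S|}\binom{n(n-1)}{j}\le n^{2|S|}$ patterns, and

$$\sum_\alpha e^{-\lambda|S_\alpha|/4}\le\sum_{j\ge0}(pn^2)^j(np)^{-3j}\le2. \tag{A.3}$$

Write $\pi^*=\pi(\beta^*)$.

**Proof of (i).** For the pattern $z$ with index $\alpha$, put $q_{\alpha i}=(z_i+1)/(n+1)$. Let $\Lambda_\alpha$ be the likelihood ratio of $q_\alpha$ to $\pi^*$. Any $\beta$ with this pattern satisfies $\|\pi(\beta)-q_\alpha\|_\infty\le1/n$. Its likelihood is at most $(1+1/n)^n\le e$ times that of $q_\alpha$.

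The Hellinger affinity between Bernoulli laws with means $x$ and $y$ is at most $e^{-(x-y)^2/2}$. With (A.3), this gives

$$E\sum_\alpha\Lambda_\alpha^{1/2}\exp\big\{\tfrac12\|q_\alpha-\pi^*\|^2-\tfrac14\lambda|S_\alpha|\big\}\le2. \tag{A.4}$$

Let $\beta^\circ$ be the restriction of $\hat\beta$ to $S=\{j:|\hat\beta_j|>\tau\}$. Then $\|X(\hat\beta-\beta^\circ)\|_1\le1$, so the two log-likelihoods differ by at most 1. Each coordinate in $S$ has penalty at least $\lambda/2$. Comparing (1) at $\hat\beta$ and $\beta^*$ yields
$$\ell_n(\beta^\circ)-\ell_n(\beta^*)\ge\lambda|S|/2-\lambda k-2.$$

Let $\hat\alpha$ index $S$ and the pattern of $\beta^\circ$. Then $\log\Lambda_{\hat\alpha}\ge\lambda|S|/2-\lambda k-3$. By (A.4) and Jensen's inequality, $E\|q_{\hat\alpha}-\pi^*\|^2\le\lambda k+5$. Finally, $\|\pi(\hat\beta)-q_{\hat\alpha}\|\le1/4+n^{-1/2}\le1$. ∎

**Proof of (ii).** Let $\xi=Y-\pi^*$. Let $\theta^*$ be the vector $\theta_\alpha$ for the support and pattern of $\beta^*$, so that $\|\theta^*-\pi^*\|\le1$. Define
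$$\zeta=\max_\alpha\big\{\langle\xi,\theta_\alpha-\theta^*\rangle-\tfrac18\|\theta_\alpha-\theta^*\|^2-\tfrac14\lambda|S_\alpha|\big\}.$$
Hoeffding's lemma and (A.3) give $Ee^\zeta\le2$, and hence $E\zeta\le1$.

Put $D=\sum\hat\nu_\alpha\|\theta_\alpha-\theta^*\|^2$ and $\bar k=\sum\hat\nu_\alpha|S_\alpha|$. Then $\|\hat\pi-\theta^*\|^2\le D$ and
$$\langle\xi,\hat\pi-\theta^*\rangle\le\zeta+D/8+\lambda\bar k/4. \tag{A.5}$$
Comparison with the point mass at $\theta^*$ in (2) gives
$$D/2+\lambda\bar k\le2\langle\xi,\hat\pi-\theta^*\rangle+2\sqrt D+\lambda k.$$
Using (A.5) and $2\sqrt D\le D/8+8$, we obtain $D/8+\lambda\bar k/2\le2\zeta+8+\lambda k$. This proves the risk bound. Together with (A.5), it also shows that $E\langle\xi,\hat\pi\rangle\le11+\lambda k$.

Apart from $\|Y\|^2$, criterion (2) equals $\frac12\|\theta_\nu\|^2-2\langle Y,\theta_\nu\rangle$ plus a linear function of $\nu$ that does not involve $Y$. Adding the first-order conditions at $y$ and $y'$ gives
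$$\|\hat\pi(y)-\hat\pi(y')\|^2\le2\langle y-y',\hat\pi(y)-\hat\pi(y')\rangle .$$
Hence $E\Delta_i\le4E(Y_i-Y_i')^2\le2$. By exchangeability of $Y_i$ and $Y_i'$, the same inequality gives $\sum_iE\Delta_i\le4E\langle\xi,\hat\pi\rangle$. ∎

### A.2. Proof of Theorem 1

We first construct two encodings. Representing local assignments by columns, with linear consistency constraints, is an idea from hardness of approximation (Arora et al. 1997; Foster et al. 2015). Lemma 1 uses a random family of rank-preserving maps, a notion studied by Gabizon and Raz (2008). Lemma 2 uses unique neighbors in expanders, as in Sipser and Spielman (1996).

**Lemma 1** *For each integer $m_0\ge1$ there are $s$ and $C$, depending only on $m_0$, with the following property. For $k\ge2$ and $n\ge k^C$, there is an encoding with $N\le n^{1/4}$, $\kappa\ge k/6$, $m=m_0k$ and $sd\ge m_0k\log n$.*

**Proof** Choose an integer $s\ge2$ with $s\ge720m_0^2\log(s+1)$, and a prime $Q\in[k,2k]$. Put
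$$K=\lfloor k/2\rfloor,\quad q=\Big\lfloor\frac{\log n}{120m_0\log(s+1)}\Big\rfloor,\quad b=\Big\lfloor\frac{\log n}{10\log Q}\Big\rfloor,\quad d=Kq .$$
For large $C$ we have $sd\ge m_0k\log n$.

Let $\mathcal U=[K]\times\mathcal G^q$ and $j_0=7m_0$. Draw $b\times|\mathcal U|$ matrices $G_1,\dots,G_K$ with independent uniform entries in $\{0,\dots,Q-1\}$. On a fixed subspace of $\mathbb F_Q^{\mathcal U}$ of dimension at most $j_0$, each $G_e$ fails to be injective with probability at most $Q^{j_0-b}$.

At most $(|\mathcal U|Q^{j_0})^m$ such subspaces are supported on $m$ or fewer coordinates. Since $m\le3m_0K$, the probability that more than $K/2$ of the maps fail on one of these subspaces is at most
$$\big\{2(|\mathcal U|Q^{j_0})^{3m_0}Q^{(j_0-b)/2}\big\}^K\le\big\{k^{C'}n^{1/40}n^{-1/20}\big\}^K,$$
where $C'$ depends only on $m_0$. This is less than 1 for large $C$. Fix matrices for which the event does not occur.

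The encoding has a column for each $(v,x)\in\mathcal U$ and a column for each $(e,z)\in[K]\times\{0,\dots,Q^2-1\}^b$. Thus $N\le kn^{1/5}\le n^{1/4}$. Column $(v,x)$ of $L$ has $x$ in the $v$th block of $q$ coordinates and zeros elsewhere. The other columns of $L$ vanish. The equations $Bw=0$ are
$$G_ew_{\mathcal U}=\sum_zw_{e,z}\,z\quad\text{in }\mathbb R^b,\qquad e\in[K].$$

For (A), select one column $(v,x)$ for each block of $a$. For each $e$, also select the column $(e,z)$ with $z=G_ew_{\mathcal U}$. This uses $2K\le k$ columns.

For (B), let $|T|\le m$ and $j=\lfloor2|T|/K\rfloor+1\le j_0$. Suppose that the rational subspace $\{w_{\mathcal U}:w\in\mathcal K_T\}$ has dimension at least $j$, and take a rational subspace $W$ of it with dimension $j$. A basis of the lattice $W\cap\mathbb Z^{\mathcal U}$ extends to a basis of $\mathbb Z^{\mathcal U}$, so it remains independent modulo $Q$. For at least $K/2$ values of $e$, its image under $G_e$ is independent modulo $Q$, and hence over $\mathbb R$.

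Now $G_eW$ lies in the span of the vectors $z$ with $(e,z)\in T$. Therefore $|T|\ge jK/2>|T|$, a contradiction. Since $Lw$ depends only on $w_{\mathcal U}$, condition (B) holds with $\kappa=K/2$. ∎

**Lemma 2** *Let $b\ge2$, $t\ge1$, $2\le s\le m$ and $k\ge2(8b)^t$ be integers. There is an encoding with $d=b^t$, $\kappa=(4b)^t$ and $N\le k(2^{16}m^2)^b$.*

**Proof** Put $Q=2^{16}m^2$ and $H=8b$. We first find maps $h_1,\dots,h_H:[Q]^b\to[Q]$ with the following property.

$(*)$ Every nonempty set of at most $m$ words in $[Q]^b$ contains a word $x$ such that, for at least $H/2$ values of $e$, no other word in the set has the value $h_e(x)$ under $h_e$.

Choose the maps independently and uniformly. For a set of $j\le m$ words, reveal the $Hj$ values in turn. Each repeats an earlier value of the same map with conditional probability at most $m/Q$. The probability that some set of $j$ words has at least $Hj/4$ repeats is therefore at most
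$$Q^{bj}2^{Hj}(m/Q)^{Hj/4}=2^{-Hj}.$$
These probabilities sum to less than 1. With fewer than $Hj/4$ repeats, fewer than $Hj/2$ pairs $(x,e)$ take part in a collision. This gives $(*)$.

For $0\le r\le t$, the *nodes* at level $r$ are the tuples
$$(e_1,\dots,e_r;i_{r+1},\dots,i_t)\in[H]^r\times[b]^{t-r}.$$
There are at most $2H^t\le k$ nodes in all. The columns of the encoding are the pairs $(v,x)$ of a node and a word.

For each node $v=(e_1,\dots,e_r;i,i_{r+2},\dots,i_t)$ with $r<t$ and each $e\in[H]$, put $v'=(e_1,\dots,e_r,e;i_{r+2},\dots,i_t)$. We call $v$ the $i$th parent of $v'$. The equations $Bw=0$ are
$$\sum_{x:\,h_e(x)=z}w_{v,x}=\sum_{x:\,x_i=z}w_{v',x},\qquad z\in[Q]. \tag{A.6}$$
Fix a surjection $f:[Q]^b\to\mathcal G$. For each of the $b^t$ nodes $v$ at level 0, set $(Lw)_v=\sum_xf(x)w_{v,x}$.

For (A), give each node at level 0 a word $x$ with $f(x)=a_v$. Then give each higher node $v'$ the word whose $i$th letter is $h_e$ applied to the word of its $i$th parent. The indicator of these choices satisfies (A.6).

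For (B), fix $T$ with $|T|\le m$. For $\mathbf e=(e_1,\dots,e_r)$, let $W_{\mathbf e}$ be the restriction of $\mathcal K_T$ to the level $r$ nodes that begin with $\mathbf e$. Order the columns of $T$ at these nodes one node at a time. Within a node, use the order obtained by repeatedly removing a word supplied by $(*)$.

Call $(v,x)$ *$e$-isolated* if no later column of $T$ at $v$ has the same value under $h_e$. Each column is $e$-isolated for at least $H/2$ values of $e$.

Let $r<t$, and choose a basis of $W_{\mathbf e}$ whose vectors have distinct first nonzero columns. Fix $e$ and keep the basis vectors whose first nonzero column is $e$-isolated. Any nontrivial combination of them has an $e$-isolated first nonzero column $(v,x)$. Its left side in (A.6), at $v$ and $z=h_e(x)$, is therefore nonzero.

By (A.6), these left sides are linear functions of the restriction to $W_{(\mathbf e,e)}$. So $\dim W_{(\mathbf e,e)}$ is at least the number of vectors kept, and
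$$\sum_{e=1}^H\dim W_{(\mathbf e,e)}\ge\frac H2\dim W_{\mathbf e}.$$
Iterating gives
$$(H/2)^t\dim W_\emptyset\le\sum_{\mathbf e\in[H]^t}\dim W_{\mathbf e}\le|T|.$$
Since $Lw$ depends only on level 0, condition (B) follows. ∎

The next lemma replaces the fact that leverages sum to the model dimension. Bounds of this kind are known (Clarkson et al. 2019; Musco et al. 2022), and we include a short proof. Let $\psi(t)=\min(t^2,1)$.

**Lemma 3** *Let $G$ be a set of at most $d$ indices, let $W\subseteq\mathbb R^G$ be a subspace of dimension at most $r$, and let $0<\gamma<1$. There are weights $\omega_l\in[0,1]$ and a set $G_0\subseteq G$ with $|G_0|\le\gamma d$ such that*
$$\psi(x_l)\le\omega_l\sum_{h\in G}\psi(x_h)\quad(x\in W,\ l\in G),\qquad\sum_{l\in G\setminus G_0}\omega_l\le8r\log(e/\gamma).$$

**Proof** Let $\omega_l$ be the smallest nonnegative weight satisfying the first inequality. Fix $0<t<1$ and let $I=\{l:\omega_l>t\}$. For $l\in I$, choose $x^l\in W$ with $\psi(x^l_l)>t\sum_h\psi(x^l_h)$.

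Keep each element of $I$ independently with probability $t/2$. Then discard a kept $l$ if the sum of $\psi(x^l_h)$ over the other kept indices is at least $\psi(x^l_l)$. By Markov's inequality, this has conditional probability at most $1/2$. Hence there is $I'\subseteq I$ with $|I'|\ge t|I|/4$ and
$$\sum_{h\in I'\setminus\{l\}}\psi(x^l_h)<\psi(x^l_l)\qquad(l\in I').$$

Each term on the left is below 1, so none is truncated. The matrix $(x^l_h/x^l_l)_{l,h\in I'}$ thus has trace $|I'|$ and squared Frobenius norm at most $2|I'|$. Its rank is at least $|I'|/2$ and at most $r$, so $|I|\le8r/t$.

It follows that the $j$th largest weight is at most $8r/j$. Let $G_0$ index the $\lfloor\gamma d\rfloor$ largest weights, or all of $G$ if there are fewer. Summing over the rest completes the proof. ∎

**Lemma 4** *Let $n$ exceed an absolute constant, and let $k\le n^{1/40}$, $\rho\ge k\log n$ and $C_1=10^8$. Suppose an encoding satisfies*
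$$N\le n^{1/4},\qquad s\le n^{1/200},\qquad sd\ge C_1\rho,\qquad m\ge C_1\rho/\log n .$$
*For sufficiently large $M$, the design of Section 2.3 has $p\le n$, and every logistic fit with $R_k\le\rho$ satisfies*
$$V_k^{\max}\ge v,\qquad V_k^{\rm sum}\ge sd\,v,\qquad\text{where }v=\frac{c\,\kappa\log n}{s^2\log s}.$$

**Proof** Condition (A) implies $d\le N$, so $\rho\le sd\le n^{0.26}$. Also $p\le n^{0.35}$ and $(\log n)/20\le u\le\log n$. The first three groups of rows therefore number fewer than $n$.

Write $\mathcal E(w)=\sum_i\{\pi_i(w)-1/2\}^2$, where the sum is over all rows other than signal rows. Put $\delta=\kappa u/100$.

*Step 1: nearby accurate fits lie close to a small subspace.* We claim the following for large $M$. If $\mathcal E(w)\le260\rho$, there is a subspace $W\subseteq\mathbb R^d$ of dimension at most $r=C\rho/(\kappa\log n)$ such that
$$\|\pi(w')-\pi(w)\|^2\le\delta\quad\Longrightarrow\quad\operatorname{dist}\{L(w'-w),W\}\le1/n. \tag{A.7}$$

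Let $T_0=\{j:|w_j|>1/M\}$. By (A.1), the carrier rows give $|T_0|\le5200\rho/u$. The constraint rows give $\|Bw\|_\infty\le1/M$, because $\sqrt n/20>260\rho$.

For $w'$ as in (A.7), let $T(w')=T_0\cup\{j:|w_j'|>2/M\}$. Again by (A.1),
$$|T(w')\setminus T_0|\le50\delta/u=\kappa/2,\qquad\|Bw'\|_\infty\le2/M.$$

For $T=T(w')$, the linear map $x\mapsto(Bx,x_{T^c})$ has kernel $\mathcal K_T$. It sends $w'$ to a vector of sup norm at most $2/M$. There are finitely many such maps, and none depends on $M$. For large $M$ there is therefore $\tilde w'\in\mathcal K_{T(w')}$ with $\|L(w'-\tilde w')\|\le1/(2n)$, uniformly in $w$ and $w'$.

Let $W$ be the span of all the vectors $L\tilde w'$, including the one for $w'=w$. Then (A.7) holds. Suppose $j=\lfloor2|T_0|/\kappa\rfloor+1$ of these vectors were independent. The corresponding sets $T(w')$ would have a union of size at most
$$|T_0|+j\kappa/2<j\kappa\le2|T_0|+\kappa\le m,$$
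contrary to (B). Hence $\dim W\le2|T_0|/\kappa$, which proves the claim.

*Step 2: the other rows hide the signal.* Draw $a$ uniformly from $\mathcal G^d$. For each column in the support of $w(a)$, choose one of its $4^u$ copies independently and uniformly. Let $\beta^*$ be the indicator of the chosen copies. Then $\|\beta^*\|_0\le k$, $L\beta^*=a$ and $B\beta^*=0$.

Let $P$ be the joint law of $a$, the responses, the redrawn signal responses and the seed. Let $P_0$ be the same law with all non-signal responses replaced by independent fair coins.

Given $a$, the ratio $dP/dP_0$ is a product of at most $k$ factors that are independent under $P_0$. Each factor is an average of $4^u$ independent variables with mean 1 and second moment at most $2^u$. Consequently
$$\chi^2(P\,\|\,P_0)\le(1+2^{-u})^k-1\le4n^{-1/40},\qquad d_{\rm TV}(P,P_0)\le n^{-1/80}. \tag{A.8}$$

*Step 3: an accurate fit must react to the signal responses.* Let $\phi(t)=(1-|t-1|)_+$. Let $\chi(w)$ be $2-\{\mathcal E(w)/(65\rho)\}^{1/2}$ truncated to $[0,1]$. Define
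$$F_l=\chi(\hat\beta)\,\phi\{(L\hat\beta)_l\}\in[0,1],\qquad l\in[d].$$

With probability at least $31/32$ we have $\|\hat\pi-\pi(\beta^*)\|^2\le32\rho$. On this event $\mathcal E(\hat\beta)\le64\rho+ku/2\le65\rho$, so $\chi(\hat\beta)=1$. Since $\phi(a_l)=a_l$, inequality (A.2) then gives
$$\frac1d\sum_l(F_l-a_l)^2\le\frac{625\cdot32\rho}{sd}\le\frac1{32^2}.$$
Together with (A.8), this shows
$$\frac1d\sum_lE_0|F_l-a_l|\le\frac18. \tag{A.9}$$

Call the $s$ copies of row $l$ of $L$ *block* $l$. For $i$ in this block, put $Z_i=\{F_l(Y)-F_l(Y^{(i)})\}_+$. Under $P_0$, condition on the seed and on the responses outside block $l$. The coordinate $a_l$ remains uniform on $\mathcal G$.

For $t\in[0,1]$, let $E_t$ denote expectation when the responses in the block and their copies have mean $\sigma(t)$. Put $g(t)=E_tF_l$. If $\partial_iF_l$ is the change in $F_l$ as $y_i$ goes from 0 to 1, then
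$$g'(t)=\sigma'(t)\sum_iE_t\partial_iF_l,\qquad E_tZ_i=\sigma'(t)E_t|\partial_iF_l|,$$
where the sum is over the block.

On $[0,1]$ we have $1/6\le\sigma'\le1/4$. Changing $t$ by at most $1/s$ changes the probability of any outcome of the block by a factor of at most $e$. Hence
$$\int_0^1|g'(t)|\,dt\le\frac9{s+1}\sum_{t\in\mathcal G}\sum_iE_tZ_i.$$

The uniform law on $\mathcal G$ has mean absolute deviation at least $1/4$ about every point. Moreover, $|t-g(0)|\le E_t|F_l-t|+\int_0^1|g'|$. Averaging over $t\in\mathcal G$ and removing the conditioning gives, under $P_0$,
$$\frac14\le E_{P_0}|F_l-a_l|+9\sum_{i\in\text{block }l}E_{P_0}Z_i.$$

Let $\bar Z$ be the average of $Z_i$ over the $sd$ signal rows. By (A.9), its expectation under $P_0$ is at least $1/(72s)$. By (A.8), under $P$ we have
$$E\bar Z\ge\frac1{100s}. \tag{A.10}$$

*Step 4: reacting changes many fitted probabilities.* Let $\bar\Delta$ be the average of $\Delta_i$ over the signal rows, and put $\gamma=1/(400s)$. We show that, for every outcome,
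$$\bar Z\le\Big(\frac{\bar\Delta}\rho\Big)^{1/2}+\frac{\bar\Delta}\delta+\gamma+\frac2n+25\Big\{\frac{8r\log(e/\gamma)\,\bar\Delta}{sd}\Big\}^{1/2}. \tag{A.11}$$

Put $w=\hat\beta(Y)$. If $\chi(w)=0$, then $\bar Z=0$. Otherwise $\mathcal E(w)<260\rho$, and Step 1 supplies $W$. Let $G=\{l:0<(Lw)_l<2\}$, and apply Lemma 3 to the restriction of $W$ to $G$. In blocks outside $G$ we have $Z_i=0$.

Take $i$ in a block $l\in G$. Put $w'=\hat\beta(Y^{(i)})$ and $x=L(w'-w)$. The triangle inequality gives $|\chi(w')-\chi(w)|\le(\Delta_i/\rho)^{1/2}$, so
$$Z_i\le(\Delta_i/\rho)^{1/2}+\psi(x_l)^{1/2}.$$

If $\Delta_i>\delta$ or $l\in G_0$, bound the last term by 1. These cases contribute at most $\bar\Delta/\delta+\gamma$ to the average. In the remaining case, $x$ is within $1/n$ of $W$ by (A.7). Since $\psi^{1/2}$ is 1-Lipschitz, Lemma 3 and (A.2) give
$$\psi(x_l)^{1/2}\le\Big\{\omega_l\sum_{h\in G}\psi(x_h)\Big\}^{1/2}+\frac2n\le25\Big(\frac{\omega_l\Delta_i}s\Big)^{1/2}+\frac2n.$$
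Averaging over $i$ and using the Cauchy–Schwarz inequality proves (A.11).

Take expectations and put $\bar V=E\bar\Delta$. Use (A.10), Jensen's inequality and the bounds $\rho\ge\kappa\log n$, $\delta\ge c\kappa\log n$ and $r/(sd)\le C/(\kappa\log n)$. We obtain
$$\frac1{200s}\le C\Big(\frac{\bar V\log s}{\kappa\log n}\Big)^{1/2}+\frac{C\bar V}{\kappa\log n}.$$
Thus $\bar V\ge v$. Some $\beta^*$ in the support of the prior attains at least this average, which proves both bounds. ∎

**Proof of Theorem 1(i).** Let $\rho=Ak\log n$ and $m_0=\lceil C_1A\rceil$. For large $C_A$, the encoding of Lemma 1 satisfies the hypotheses of Lemma 4. It has $\kappa\ge k/6$, and $s$ depends only on $A$. Hence $v\ge c_Ak\log n$. ∎

**Proof of Theorem 1(ii).** Choose $b$ with $\log8/\log(8b)\le\epsilon/8$, and let $t$ be the largest integer with $2(8b)^t\le k$. For large $k$,
$$d=b^t\ge\{k/(16b)\}^{1-\epsilon/8}\ge k^{1-\epsilon/4}.$$
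Set $m=k^3$ and $s=\lceil C_1\rho/d\rceil$, so that $2\le s\le2C_1\rho/d\le m$.

For large $C_\epsilon$, the encoding of Lemma 2 satisfies the hypotheses of Lemma 4. Since $\kappa\ge d$ and $\log n\ge\log s$,
$$V_k^{\max}\ge\frac{cd}{s^2}\ge\frac{c'd^3}{\rho^2},\qquad V_k^{\rm sum}\ge\frac{cd^2}{s}\ge\frac{c'd^3}{\rho}.$$
Finally, $c'd^3\ge k^{3-\epsilon}$ for large $k$. ∎

### A.3. Proof of Theorem 2

We use a small-ball property, as in Lecué and Mendelson (2017).

**Lemma 5** *There is an absolute constant $\epsilon_0\in(0,1/4)$ with the following property. For all large $p$ there is $H\in\{\pm1\}^{p\times p}$ such that, whenever $\|x\|_0\le\epsilon_0p$, at least $p/8$ entries of $Hx$ have absolute value at least $\|x\|/2$.*

**Proof** For a uniform sign vector $h$ and a unit vector $x$, the Paley–Zygmund inequality gives $P(|\langle h,x\rangle|\ge1/2)\ge3/16$. For $\|x\|_0\le j=\lfloor\epsilon_0p\rfloor$, this event is a union of two half-spaces depending on $j$ coordinates. By Sauer's lemma, these events cut at most
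$$\Gamma=\binom pj\Big(\frac{ep}{j+1}\Big)^{2(j+1)}\le\exp\{C\epsilon_0\log(1/\epsilon_0)\,p\}$$
subsets from any $p$ points.

For $p$ independent rows, the Vapnik–Chervonenkis inequality (Devroye and Lugosi 2001, Chapter 3) bounds the expected largest deviation of the empirical frequencies by $2\{2\log(2\Gamma)/p\}^{1/2}$. This is below $1/16$ for small $\epsilon_0$ and large $p$. ∎

**Proof of Theorem 2.** Let $X$ consist of $H$ stacked on $p^2I_p$. Put $c_1=\min(\epsilon_0/40,10^{-6})$ and $T(\beta)=\{l:|\beta_l|>p^{-2}\}$. Call $\beta$ *accurate for $j$* if $\|\pi(\beta)-\pi(e_j)\|^2\le c_1p/J$.

We first show that such a vector satisfies
$$|T(\beta)|\le\epsilon_0p/J,\qquad\beta_j>1/2,\qquad\|\beta\|_1\le\sqrt p. \tag{A.12}$$
By (A.1), $|T(\beta)\cup\{j\}|\le20c_1p/J+1\le\epsilon_0p/J$. Let $x$ be the restriction of $\beta-e_j$ to this set. The remaining coordinates have $\ell_1$ norm at most $1/p$.

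If $\|x\|\ge1/2$, Lemma 5 gives at least $p/8$ rows on which $H\beta$ and $He_j$ differ by at least $1/5$. By (A.2), the loss is then at least $p/125000>c_1p$, which is impossible. So $\|x\|<1/2$, and (A.12) follows.

Now suppose $R_1\le c_1p/(4J)$. Draw a vector $Z$ of $p$ fair coins. Independently, for each $j$ draw Bernoulli responses $U^j$ with means $\sigma(He_j)$. Let $\beta^j$ be the estimate computed from $(U^j,Z)$. Call $j$ *good* if $Z_j=1$ and $\beta^j$ is accurate for $j$.

Given $Z_j=1$, the data $(U^j,Z)$ have the law of $Y$ under $\beta^*=e_j$ conditioned on $Y_{p+j}=1$. The latter event has probability at least $1/2$. Hence, by Markov's inequality,
$$P(Z_j=1,\ j\text{ not good})\le P_{e_j}(\hat\beta\text{ is not accurate for }j)\le1/4.$$
Each $j$ is therefore good with probability at least $1/4$. For some outcome, at least $p/(4J)$ good indices select the same penalty $g$.

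Take two of them, $j$ and $j'$. At a minimizer, $X^T\{y-\pi(\beta)\}$ is a subgradient of $g$. The two data sets share $Z$, so monotonicity of subgradients and (A.12) give
$$\big\langle\pi(\beta^j)-\pi(\beta^{j'}),X(\beta^j-\beta^{j'})\big\rangle\le\big\langle U^j-U^{j'},H(\beta^j-\beta^{j'})\big\rangle\le2p^{3/2}.$$

Every summand on the left is nonnegative. If $j\notin T(\beta^{j'})$, row $p+j$ alone contributes at least
$$\{\sigma(p^2/2)-\sigma(1)\}(p^2/2-1)\ge p^2/10,$$
which is impossible for large $p$. Thus $T(\beta^{j'})$ contains all of these $p/(4J)$ or more indices. This contradicts (A.12), because $\epsilon_0<1/4$. Hence $R_1>c_1n/(8J)$. ∎
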